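# Submodular flows of small width in almost linear time

Claude

*Autonomous unpublished manuscript*

**Abstract**

The submodular linear programs of Faigle and Kern on rooted forests are solved by a greedy algorithm, which no longer applies when the variables are bounded or a second system is imposed. We solve such programs in almost linear time when the width is small. Consider a minimum cost submodular flow problem with $n$ nodes, $m$ arcs and integer data bounded by $M$. Assume that the constraints are indexed by explicitly given lattices on disjoint node sets, each consisting of ideals of a union of at most $w$ chains. Given a value oracle, we compute the optimal value and an integral optimal dual solution deterministically in time $(m+n)^{1+o(1)}(w\log M)^{O(1)}$. A Las Vegas algorithm finds an integral optimal flow in the same expected time. In particular, the $d$-dimensional transportation problem with side length $N$, integer Monge costs and two-sided integer bounds on the marginals is solved in time $N^{1+o(1)}(d\log M)^{O(1)}$. The main tool is an almost linear construction of a sparse digraph whose cuts approximate the slack of a submodular system.

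*Keywords:* Greedy algorithm; Monge property; Submodular flow; Distributive lattice; Cut function

## 1. Introduction

Edmonds' greedy algorithm [11] and the NW-corner rule for Monge costs [6,17] solve very large linear programs after inspecting a single chain of constraints. Queyranne et al. [20] placed both in one model, and Faigle and Kern [13] extended that model to the ideals of a rooted forest. Krüger [18] later identified the functions for which the greedy algorithm works on an arbitrary order.

The min–max theory of these programs reaches further than the greedy algorithm does. They are submodular flow problems in the sense of Edmonds and Giles [12] (cf. Fujishige [15]), and they obey an intersection theorem [14]. So integrality survives if we bound the variables, allow supplies to remain unused, or intersect two systems. The optimal chain, however, can then no longer be read off from the objective function. For general submodular flows on $n$ nodes, the best bounds known to us are those of the cutting plane method [19]: about $n^2$ function evaluations and $n^3$ further operations, up to logarithmic factors.

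Faster methods are known in special situations. Aggarwal et al. [1] treat two-dimensional transportation with surplus supply when the Monge costs are also bitonic. Aggarwal and Park [2] search a Monge array of fixed dimension $d\ge2$ and side $N$ in time $O(N\log^{d-2}N)$, and Axelrod et al. [4] minimize such arrays approximately. Axiotis et al. [5] reduce the minimization of a sum of submodular functions, each on few elements, to maximum flows.

The purpose of this paper is to show that the whole minimum cost submodular flow problem retains the speed of the greedy algorithm when the width is small. For integer data bounded by $M$ and lattices built on $w$ chains, our running time is almost linear in the size of the network and polynomial in $w$ and $\log M$. The chains may be arbitrarily long and the network is arbitrary. For a rooted forest, $w$ is the number of leaves. For a transportation problem, it is the dimension.

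Section 2 describes the model. In Section 3 we show that few runs of the greedy algorithm locate a rough minimum on any sublattice. Entropy regularization with truncated greedy vectors, followed by a reduction of scale, was used by Graur et al. [16] for set functions with small minimizers. Our ideals may be large, and truncation becomes possible only after the lattice has been lifted.

Section 4 contains the structural result. The slack of a submodular system agrees, up to a factor $O(w^2\log M)$, with the cut function of a digraph with $O(wn\log M)$ arcs, and this digraph can be found in almost linear time. For arbitrary set functions, Devanur et al. [10] obtain the factor $n^2/4$ from a quadratic number of minimizations. In Section 5 we insert our digraphs into the iterative scheme of [5] and recover exact primal and dual optima.

## 2. The linear programming model

Let $E$ be a set of $n$ elements, partitioned into *blocks*. Each block is in turn partitioned into at most $w$ chains, where $w\le n$. Let $\mathcal A$ be a family of sets, each contained in a block, and write $\mathcal A(B)$ for the members contained in the block $B$. We assume:

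(A.1) $\mathcal A(B)$ contains $\emptyset$ and is closed under union and intersection. Its members meet each chain in an initial segment.

(A.2) $f:\mathcal A\to\mathbb Z$ is submodular on each $\mathcal A(B)$, and $f(\emptyset)=0$.

Let $(E\cup\{r\},F)$ be a digraph with $m\geq1$ arcs and an additional node $r$. For $x\in\mathbb R^F$, let $\partial x(A)$ be the flow leaving $A$ minus the flow entering $A$. We study the program

$$
\begin{aligned}
\max\quad & c\cdot x\\
\text{s.t.}\quad & \partial x(A)\le f(A)\quad\text{for all }A\in\mathcal A,\\
& l\le x\le u,
\end{aligned}\tag{1}
$$

and its dual

$$
\begin{aligned}
\min\quad & \sum_{A\ne\emptyset}f(A)y_A+u\cdot y^+-l\cdot y^-\\
\text{s.t.}\quad & \pi_e-\pi_{e'}+y^+_\alpha-y^-_\alpha=c_\alpha\quad\text{for all }\alpha=(e,e')\in F,\\
& y,\,y^+,\,y^-\ge0 .
\end{aligned}\tag{2}
$$

Here $\pi_e=\sum_{A\ni e}y_A$ and $\pi_r=0$. The bounds satisfy $l\le u$. A bound may be infinite, in which case its dual variable is absent.

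(A.3) The values of $f$, the entries of $c$ and the finite bounds are integers of absolute value at most $M$, where $M\ge2$.

We record four special cases.

*Forests.* Let $E$ be a rooted forest with $w$ leaves, so that $w$ chains cover it, and let $\mathcal A$ be a lattice of ideals containing $\emptyset$. Draw an arc from each element to its upper neighbor, or to $r$ if it has none. Then $\partial x(A)$ is the sum of $x_e$ over the maximal elements $e$ of $A$. Thus (1) is the program of [13] with bounds on the variables.

*Transportation.* Take as the forest $d$ chains of length $N$. Let $\mathcal A$ consist of $\emptyset$ and the ideals that meet every chain. The latter are the cells of $\{1,\dots,N\}^d$, and submodularity is the Monge property. Replace the arc leaving the $s$th element of chain $i$ by two parallel arcs. One has range $[0,\infty)$ and weight $c^-_{is}$, and the other has range $(-\infty,0]$ and weight $c^+_{is}$. Then (2) becomes

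$$
\min\Big\{\sum_a f(a)y_a\ \Big|\ y\ge0,\quad c^-_{is}\le\sum_{a:\,a_i=s}y_a\le c^+_{is}\ \text{ for all }i,s\Big\}.\tag{3}
$$

An additional chain of length one lets us prescribe the total mass. The NW-corner rule covers the case $c^-=c^+$.

*Intersection.* Suppose we maximize $c\cdot z$ subject to two systems $z(A)\le f_k(A)$, $k=1,2$, each with its own chains. Add a new top element of weight $0$, and adjoin the enlarged ground set to both lattices with value $0$. Take two copies of this set as blocks, passing to complements in the second. Arcs without bounds from the first copy to the second give a program (1).

*Sums.* Suppose we minimize $\sum_k f_k(A\cap X_k)$, where the sets $X_k$ may overlap and $A\cap X_k$ must lie in the lattice of $f_k$. Take disjoint copies of the $X_k$ as blocks. Join successive copies of an element by arcs of weight $0$ without bounds. Join each copy to $r$ by an arc of weight $1$ and range $(-\infty,0]$. The integral solutions of (2) that are supported on one chain per block are then the admissible sets $A$.

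Until the end of Section 4 we consider a single block, with chain lengths $n_1,\dots,n_w$ summing to $n$. Write $(i,s)$ for the $s$th element of chain $i$. We identify a union of initial segments with the vector of their lengths in $G=\prod_i\{0,\dots,n_i\}$. A *lattice* is a nonempty set $L\subseteq G$ closed under $\vee$ and $\wedge$. A *presentation* of $L$ is a family of nondecreasing maps $q_{ij}:\{0,\dots,n_j\}\to\{-1,\dots,n_i\}$, $1\le i,j\le w$, such that

$$
L=\{a\in G\mid a_i\le q_{ij}(a_j)\text{ for all }i,j\}.\tag{4}
$$

(A.4) Each $\mathcal A(B)$ is given by a presentation. The function $f$ is given by an oracle that evaluates it at a given vector in one step.

By *almost linear time* we mean time $(m+n)^{1+o(1)}(w\log M)^{O(1)}$, with $m=0$ when no network is involved.

The next observation combines [21] with the argument of [10].

**Lemma 2.1.** *Let $a\in G$. Suppose that for all $i,j$ there is $b^{ij}\in L$ with $b^{ij}_i\ge a_i$ and $b^{ij}_j\le a_j$. Then $a\in L$, and $h(a)\le\sum_{i,j}h(b^{ij})$ for every nonnegative submodular function $h$ on $L$.*

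**Proof.** The point $\bigwedge_j b^{ij}$ is at most $a$ and agrees with $a$ in coordinate $i$. Hence $a=\bigvee_i\bigwedge_j b^{ij}$. Moreover, both $h(b\vee b')$ and $h(b\wedge b')$ are at most $h(b)+h(b')$. $\square$

So every lattice has the presentation $q_{ij}(t)=\max\{b_i\mid b\in L,\ b_j\le t\}$, where $\max\emptyset=-1$.

It is useful to read (4) as a list of *implications* $e\to e'$, meaning that a set containing $e$ contains $e'$. Regard $(i,0)$ as always present, and identify $(i,n_i+1)$ with $r$, which is never present. The implications are

$$
(i,s+1)\to(i,s)\qquad\text{and}\qquad(i,s)\to(j,t)\qquad(0\le s\le n_i),
$$

where $t$ is least with $q_{ij}(t)\ge s$, and $t=n_j+1$ if there is no such value. If $0\in L$, the implications involving some $(i,0)$ are void and are dropped. Conversely, a presentation is read off directly from a list of implications, such as a Hasse diagram.

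Let $\overline L$ be the set of marginal vectors $\mu=(\mu_i(s))$ of probability distributions on $L$. In the variables $z_{(i,s)}=\sum_{s'\ge s}\mu_i(s')$, the polytope $\overline L$ is described by the inequalities $z_e\le z_{e'}$ for the implications, because this system is totally unimodular. A *separable* function $\ell(a)=\sum_i\ell_i(a_i)$ extends linearly to $\overline L$. We use the greedy algorithm of [11,13,20] in the following form.

**Lemma 2.2.** *Let $f$ be submodular on $L$ and let $\mu\in\overline L$. By evaluating $f$ on one maximal chain $\mathcal L$ of $L$, we obtain a separable function $\ell$ with $\ell\le f$ on $L$ and $\ell(\mu)\ge\min_{\mathcal L}f$.*

**Proof.** The sets $\{e\mid z_e\ge\tau\}$, $0<\tau\le1$, belong to $L$ and have average $\mu$. By sorting the strong components of the implication digraph, extend them to a maximal chain $A_0\subset\dots\subset A_p$. Choose $e_k\in A_k\setminus A_{k-1}$ and put

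$$
\ell(A)=f(A_0)+\sum_{k:\,e_k\in A}\big(f(A_k)-f(A_{k-1})\big).
$$

Then $\ell=f$ on the chain, which gives the bound on $\ell(\mu)$. By maximality, each $A\in L$ either contains $A_k\setminus A_{k-1}$ or avoids it. In the first case, submodularity gives

$$
f(A\cap A_k)-f(A\cap A_{k-1})\ge f(A_k)-f(A_{k-1}).
$$

In the second case the left side is zero. Summing over $k$ yields $f(A)\ge\ell(A)$. $\square$

We rely on one algorithmic result. A minimum cost flow on $m$ arcs with integer data bounded by $U$ can be computed deterministically in time $m^{1+o(1)}\log^{O(1)}U$ [7] (see also [8]). Optimal potentials follow from a shortest path computation, which is again a flow problem. The same bound therefore holds for minimizing a sum of convex piecewise linear functions of differences $z_e-z_{e'}$ subject to difference constraints. Indeed, this problem is dual to a flow problem with one arc per linear piece or constraint (cf. [3]).

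## 3. The iterated greedy algorithm

Let $L$ be a presented lattice and let $f:L\to\{0,\dots,\Delta\}$ be submodular, where $\Delta\ge1$. We want to minimize $f$ up to a fraction of $\Delta$. The obstacle is that the functions $\ell$ of Lemma 2.2 may vary much more than $f$ does.

**Example 3.1.** Let $L=\{a\mid 0\le a_1\le a_2\le N\}$ and $f(a)=\max(0,1+a_1-a_2)$. Then $\Delta=1$. The chain $(0,0),(0,1),(1,1),(1,2),\dots$ yields $\ell(a)=1+a_1-a_2$, which reaches $1-N$.

We would like to cut $\ell$ off at zero while keeping it separable. To this end we add coordinates.

Put $\kappa=\lceil\log_2(n+2)\rceil$. The *$k$-segment* of an integer $s$ consists of all $s'$ with $\lfloor s'/2^k\rfloor=\lfloor s/2^k\rfloor$. Let $\operatorname{end}_k(s)$ be its last point. Define $L^*$ as the set of all $(a,b)$, with $a\in G$ and $b^k_{ij}\in\{0,\dots,n_i\}$, that satisfy

$$
a_i=b^0_{ij}\le b^1_{ij}\le\dots\le b^\kappa_{ij}\le q_{ij}(a_j),
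\qquad b^k_{ij}\le\operatorname{end}_k(b^{k-1}_{ij})\quad(1\le k\le\kappa)
\tag{5}
$$

for all $i,j$. These conditions have the form (4). So $L^*$ is a lattice on $W=w+w^2(\kappa+1)$ chains, and it projects into $L$. Every $a\in L$ has a *canonical lift* $\hat a\in L^*$, given by

$$
b^k_{ij}=\min\{q_{ij}(a_j),\operatorname{end}_k(a_i)\}.
$$

For this lift, $b^\kappa_{ij}=q_{ij}(a_j)$.

**Lemma 3.1.** *Let $\ell$ be separable with integer coefficients, and let $\ell\le\Delta$ on $L$. One flow computation yields a separable function $\ell^*$ on $L^*$ such that*

(a) *$\ell^*(a,b)\ge\ell(a)$ for all $(a,b)\in L^*$;*

(b) *$\ell^*(\hat a)\le\max\{\ell(a),0\}$ for all $a\in L$;*

(c) *$\ell^*$ is a constant plus $W$ functions of one coordinate each, with values in $[-\Delta,\Delta]$.*

**Proof.** Maximize $\ell$ over $\overline L$. An optimal dual solution, which is a flow, expresses $\Delta-\ell$ as a nonnegative constant plus a nonnegative combination of the slacks of the implications. In bracket notation these slacks are $[a_i=s]$ and $[q_{ij}(a_j)\ge s]-[a_i\ge s]$. Collecting terms, we obtain on $L$

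$$
\ell(a)=\Delta-\sum_i p_i(a_i)-\sum_{i,j}\big(\varphi_{ij}(q_{ij}(a_j))-\varphi_{ij}(a_i)\big),\tag{6}
$$

with $p_i\ge0$ and $\varphi_{ij}$ nondecreasing.

For $1\le k\le\kappa$, let $\operatorname{mid}_k(s)$ be the last point of the first half of the $k$-segment of $s$. Put $\varphi^k_{ij}(s)=0$ if $s\le\operatorname{mid}_k(s)$, and otherwise

$$
\varphi^k_{ij}(s)=\min\{\Delta,\ \varphi_{ij}(s)-\varphi_{ij}(\operatorname{mid}_k(s))\}.
$$

Define

$$
\ell^*(a,b)=\Delta-\sum_i\min\{\Delta,p_i(a_i)\}-\sum_{i,j}\sum_{k=1}^\kappa\big(\varphi^k_{ij}(b^k_{ij})-\varphi^k_{ij}(b^{k-1}_{ij})\big).\tag{7}
$$

Each coordinate occurs at most once with each sign, which gives (c). If $s\le s'$ lie in the same $k$-segment, then

$$
0\le\varphi^k_{ij}(s')-\varphi^k_{ij}(s)\le\varphi_{ij}(s')-\varphi_{ij}(s).
$$

Summing these inequalities along (5) and comparing with (6) proves (a).

In a canonical lift, either $b^{k-1}_{ij}=b^k_{ij}$ or $b^{k-1}_{ij}=\operatorname{mid}_k(a_i)$. In both cases the corresponding difference in (7) equals

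$$
\min\{\Delta,\ \varphi_{ij}(b^k_{ij})-\varphi_{ij}(b^{k-1}_{ij})\}.
$$

If some subtracted term of (7) equals $\Delta$, then $\ell^*(\hat a)\le0$, since all these terms are nonnegative. Otherwise nothing is truncated, and (7) telescopes to (6). This proves (b). $\square$

We can now apply the standard method of following the regularized leader. Let $0<\varepsilon<1$ with $1/\varepsilon$ an integer. For $\mu\in\overline{L^*}$, let $R(\mu)=\sum_{k=1}^W\sum_s\mu_k(s)\ln\mu_k(s)$. Put

$$
\eta=4W/\varepsilon,\qquad T=\lceil8W^2\varepsilon^{-2}\ln(n+2)\rceil .
$$

**Iterated Greedy Algorithm**

*Initialize:* $\Phi_1\leftarrow\eta R$.

*Iterate:* FOR $t=1,\dots,T$ DO:

1. Find $\mu^t\in\overline{L^*}$ with $\Phi_t(\mu^t)\le\min\Phi_t+\varepsilon/4$.
2. Apply Lemma 2.2 to the projection of $\mu^t$ to $\overline L$, obtaining $\ell_t$.
3. Apply Lemma 3.1 to $\ell_t$ and set $\Phi_{t+1}\leftarrow\Phi_t+\ell^*_t/\Delta$.

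*Output:* the best point evaluated.

**Theorem 3.1.** *The output has value at most $\min_L f+\varepsilon\Delta$. The algorithm uses at most $(n+1)T$ evaluations and $O(T)$ flow computations. Each network has $(n+1)(w\log(n+2)/\varepsilon)^{O(1)}$ arcs and data polynomially bounded in $n,w,\Delta$ and $1/\varepsilon$.*

**Proof.** For the error bound, scale so that $\Delta=1$, and let $v$ be the output value. Lemmas 2.2 and 3.1(a) give $\ell_t^*(\mu^t)\ge v$.

Let $\nu$ minimize $\Phi_t$. By Pinsker's inequality, negative entropy is $1$-strongly convex in the norm $\|\cdot\|_1$. Together with Lemma 3.1(c), this gives for every $\mu\in\overline{L^*}$

$$
\begin{aligned}
|\ell_t^*(\mu)-\ell_t^*(\nu)|&\le\sum_k\|\mu_k-\nu_k\|_1
\le\frac W{2\eta}+\frac\eta2\sum_k\|\mu_k-\nu_k\|_1^2\\
&\le\varepsilon/8+\Phi_t(\mu)-\Phi_t(\nu).
\end{aligned}
$$

Taking $\mu=\mu^t$ shows $\ell^*_t(\nu)\ge v-3\varepsilon/8$. Taking an arbitrary $\mu$ then shows

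$$
\min\Phi_{t+1}\ge\min\Phi_t+v-\varepsilon/2 .
$$

Let $a$ minimize $f$. By Lemma 3.1(b), $\ell^*_t(\hat a)\le f(a)$ for all $t$. Since $R$ vanishes at $\hat a$,

$$
-\eta W\ln(n+1)+T(v-\varepsilon/2)\le\min\Phi_{T+1}\le Tf(a).
$$

Our choice of $T$ yields $v\le f(a)+\varepsilon$.

It remains to implement Step 1. Put $\gamma=\varepsilon/(8\eta W)$ and $\beta=(\gamma/(2n+2))^2$. Define $\psi$ on $[0,1]$ by $\psi(0)=0$ and by taking as its slope on $((k-1)\beta,k\beta)$ the number $1+\ln(k\beta)$, rounded up to a multiple of $\gamma$. Then $\psi$ is convex and has $O(\gamma^{-1}\log(1/\beta))$ linear pieces. Integrating the difference of the derivatives gives

$$
0\le\psi(x)-x\ln x\le\gamma x+\beta\big(1+\ln(1/\beta)\big)\le\gamma x+\frac{\gamma}{n+1}.
$$

So replacing $x\ln x$ by $\psi(x)$ raises $\Phi_t$ by an amount between $0$ and $2\gamma\eta W=\varepsilon/4$. Each $\mu_k(s)$ is a difference of two $z$-variables. Hence the modified function is minimized exactly by a flow computation of the stated size. $\square$

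## 4. Approximation by cuts

Throughout this section, $\mathcal A$ is a presented lattice containing $0$, and $h:\mathcal A\to\{0,\dots,M\}$ is submodular with $h(0)=0$. Put

$$
H_{ij}(s,t)=\min\{h(a)\mid a\in\mathcal A,\ a_i\ge s,\ a_j\le t\},
$$

where $\min\emptyset=\infty$. This function is nondecreasing in $s$ and nonincreasing in $t$. By Lemma 2.1, every $a\in\mathcal A$ satisfies

$$
\max_{i,j}H_{ij}(a_i,a_j)\le h(a)\le\sum_{i,j}H_{ij}(a_i,a_j).\tag{8}
$$

Each $H_{ij}$ also has the Monge property

$$
H_{ij}(s,t)+H_{ij}(s',t')\le H_{ij}(s',t)+H_{ij}(s,t')\qquad(s\le s',\ t\le t').\tag{9}
$$

To see this, take the meet and the join of minimizers for the two terms on the right.

The matrices $H_{ij}$ are too large to compute, so we trace their level curves. A *$\theta$-frame* is a family of nondecreasing maps $q_{ij}$ such that

$$
H_{ij}(s,t)\le2\theta\ \text{ if }s\le q_{ij}(t),\qquad H_{ij}(s,t)>\theta\ \text{ if }s>q_{ij}(t).\tag{10}
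$$

By (8) and Lemma 2.1, the lattice $L_\theta$ presented by a $\theta$-frame satisfies

$$
\{a\in\mathcal A\mid h(a)\le\theta\}\subseteq L_\theta\subseteq\{a\in\mathcal A\mid h(a)\le2w^2\theta\}.\tag{11}
$$

**Lemma 4.1.** *Frames for all $\theta=1,2,4,\dots$ can be computed in almost linear time.*

**Proof.** A frame for some $\theta\ge M$ serves for every larger value. We start with the least power of two that is at least $M$ and halve $\theta$ repeatedly. At each stage we have a presented lattice $L\subseteq\mathcal A$ that contains all points of value at most $\theta$ and on which $h\le4w^2\theta$. Initially $L=\mathcal A$, and afterwards $L=L_{2\theta}$.

Fix $i,j$ and omit these indices. Write $H^X$ for the minimum defining $H$, restricted to $X$. It suffices to achieve (10) for $H^L$, since $H\le H^L$ with equality wherever $H\le\theta$.

Put $\zeta=\theta/\kappa$. A *task* of depth $k$ consists of integers $\sigma\le\sigma'$, an interval $I\subseteq\{0,\dots,n_j\}$ and a box $Q=\{a\mid a^-\le a\le a^+\}$, such that for all $t\in I$:

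(i) $H^L(\sigma,t)\le2\theta$ and $H^L(\sigma'+1,t)>\theta$;

(ii) $H^{L\cap Q}(s,t)\le H^L(s,t)+k\zeta$ whenever $\sigma<s\le\sigma'$.

The task must define $q$ on $I$ with values in $[\sigma,\sigma']$. We begin at depth $0$ with $\sigma=0$, $\sigma'=n_i$, the full interval and $Q=G$. If $\sigma=\sigma'$, we put $q=\sigma$ on $I$. The interval is halved at each step, so tasks with $I\ne\emptyset$ have depth less than $\kappa$.

To *probe* $(s,t)$, consider the set

$$
\{a\in L\cap Q\mid a_i\ge s,\ a_j\le t\}.
$$

If it is nonempty, apply Theorem 3.1 to it with $\Delta=4w^2\theta$ and $\varepsilon=1/(4w^2\kappa)$. The error is at most $\zeta$. Call the probe *low* if it returns a point of value at most $2\theta$, and *high* otherwise. A low probe shows $H^L(s,t)\le2\theta$. By (ii), a high probe shows $H^L(s,t)>2\theta-(k+1)\zeta\ge\theta$.

Let $t$ be the median of $I$. Regard $\sigma$ as low and $\sigma'+1$ as high. Bisection finds a low $s$ such that $s+1$ is high; this does not require the answers to be monotone. Put $q(t)=s$. We create a left task on $\{t'\in I\mid t'<t\}$ with bounds $\sigma,s$, and a right task on $\{t'\in I\mid t'>t\}$ with bounds $s,\sigma'$. Both satisfy (i) by monotonicity.

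If $s=\sigma$, the left task is answered at once and the right task keeps $Q$. Otherwise let $a$ be the point returned at $(s,t)$. The left task receives the part of $Q$ below $a$, and the right task receives the part above $a$.

We verify (ii) by an approximate form of Topkis' monotonicity argument [22]. Let $b$ attain $H^{L\cap Q}(s',t')$, where $s'\le s$ and $t'\le t$. Then $a\vee b$ is admissible for $(s,t)$, so $h(a\vee b)\ge h(a)-\zeta$. Hence $h(a\wedge b)\le h(b)+\zeta$. The point $a\wedge b$ is admissible for $(s',t')$ and lies below $a$. For the right task, exchange meet and join. Thus the recursion produces a nondecreasing $q$ satisfying (10).

Call $\|a^+-a^-\|_1$ the size of a box. Splitting at $a$ preserves the total size. So each depth has at most $n+1$ tasks, whose boxes have total size at most $n$. Each task makes $O(\kappa)$ probes. A probe works on chains whose total length is at most the size of its box, with a presentation obtained by restricting that of $L$. Summing the bounds of Theorem 3.1 over $\kappa$ depths, $w^2$ pairs and $O(\log M)$ values of $\theta$ proves the lemma. $\square$

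Given a digraph on $E\cup\{r\}$ with capacities, let $g(A)$ denote the capacity of the arcs leaving $A$.

**Theorem 4.1.** *Let $K=\lceil\log_2M\rceil+1$. In almost linear time one can construct a digraph on $E\cup\{r\}$ with $O(wnK)$ arcs and positive integer capacities such that*

$$
h(A)\le g(A)\le16w^2K\,h(A)\qquad\text{for all }A\in\mathcal A.
$$

**Proof.** In this proof, the functions $H_{ij}$ and the frames refer to $16h$. Fix $i,j$ and $\theta\in\{1,2,4,\dots,2^{K-1}\}$. Write $H=H_{ij}$, and let $q$ and $q'$ be the corresponding maps of a $\theta$-frame and a $4\theta$-frame.

Start with $t_1=0$. As long as $t_k\le n_j$ and $q'(t_k)<n_i$, put

$$
s_k=q'(t_k)+1,\qquad t_{k+1}=\min\{t\mid q(t)\ge s_k\},
$$

with $t_{k+1}=n_j+1$ if no such $t$ exists. Add an arc of capacity $\theta$ from $(i,s_k)$ to $(j,t_{k+1})$. By (10),

$$
H(s_k,t_k)>4\theta,\qquad H(s_k,t_{k+1})\le2\theta\quad\text{if }t_{k+1}\le n_j.\tag{12}
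$$

So the $t_k$ increase strictly, the $s_k$ do not decrease, and at most $n_j+1$ arcs arise.

Let $a\in\mathcal A$ and $(s,t)=(a_i,a_j)$. Arc $k$ leaves $a$ exactly when $s\ge s_k$ and $t<t_{k+1}$. The indices of these arcs form an interval $k_1,\dots,k_2$. Let $p$ be their number. We claim that

$$
p\theta\le H(s,t),\qquad\text{and}\qquad p\ge1\ \text{ if }H(s,t)>8\theta.\tag{13}
$$

If $p=1$, then $q(t)<s_{k_1}\le s$, so $H(s,t)>\theta$. If $p\ge2$, put $\tau=t_{k_1+1}$. For $k_1<k<k_2$, the inequalities (9) and (12) give

$$
H(s_{k+1},\tau)\ge H(s_k,\tau)+H(s_{k+1},t_{k+1})-H(s_k,t_{k+1})\ge H(s_k,\tau)+2\theta .
$$

Since $H(s_{k_1+1},\tau)>4\theta$, we conclude that $H(s,t)\ge H(s_{k_2},\tau)\ge2p\theta$.

Now suppose $H(s,t)>8\theta$, so that $s>q'(t)$. Take the last $k$ with $t_k\le t$. Then $q'(t_k)<s\le n_i$, so arc $k$ was created. It satisfies $s_k\le s$ and $t<t_{k+1}$. This proves (13).

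Take all these arcs, for all $i,j$ and $\theta$. By (13), the pair $i,j$ contributes at most $KH_{ij}(a_i,a_j)$ to $g(a)$. If $H_{ij}(a_i,a_j)$ is positive, it lies between $16$ and $16M$. One of our values $\theta$ then satisfies $8\theta<H_{ij}(a_i,a_j)\le16\theta$. So the pair contributes at least $H_{ij}(a_i,a_j)/16$. The theorem follows from (8), applied to $16h$. $\square$

The dependence on $w^2$ cannot be avoided, since a factor of that order is already necessary for Boolean lattices [10].

## 5. Primal and dual optimality

We return to the programs (1) and (2) under the assumptions (A.1)–(A.4). The *size* of a dual solution is $\sum_A|A|y_A+\|y^+\|_1+\|y^-\|_1$. Our first lemma is the usual description of dual solutions by potentials.

**Lemma 5.1.** *Let $\mathcal T\subseteq\mathcal A$ consist of one presented lattice containing $\emptyset$ for each block. Let $F^+$ and $F^-$ be sets of arcs with finite upper and lower bounds, respectively. In almost linear time one can decide whether (2) has a feasible solution with $y,y^+,y^-$ supported on $\mathcal T,F^+,F^-$. If so, one can find an integral such solution with $\pi\le nM$ and size at most $(m+n)^2M$, in which $y$ is supported on one chain per block.*

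**Proof.** The potential of such a solution satisfies $\pi_r=0$ and

$$
\begin{aligned}
&\pi_e\le\pi_{e'} &&\text{for each implication }e\to e'\text{ of }\mathcal T,\\
&\pi_e-\pi_{e'}\ge c_\alpha &&\text{for }\alpha=(e,e')\notin F^+,\\
&\pi_e-\pi_{e'}\le c_\alpha &&\text{for }\alpha=(e,e')\notin F^-.
\end{aligned}
$$

This is a system of difference constraints, and it implies $\pi\ge0$. If it is solvable, longest paths from $r$ give an integral solution with $\pi\le nM$.

For each block $B$, the level sets $\{e\in B\mid\pi_e\ge\tau\}$, $\tau=1,2,\dots$, form a chain in $\mathcal T$. Let $y$ count their multiplicities. Let $y^+_\alpha$ and $y^-_\alpha$ be the positive and negative parts of $c_\alpha-\pi_e+\pi_{e'}$. This solution has the required support and size at most $n^2M+m(n+1)M\le(m+n)^2M$. $\square$

Suppose (1) has optimal value $\mathrm{OPT}$. The sets that are tight at an optimal solution form a lattice in each block. By complementary slackness and Lemma 5.1, there is an integral optimal dual solution with the stated bounds. We call such a solution *small*. In particular, $\mathrm{OPT}$ is an integer for every integral $c$, and the polyhedron of (1) is integral [12].

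**Lemma 5.2.** *Assume that all bounds are finite and that an integral feasible solution $x^0$ of (1) is known. Let $\varepsilon<1$ be a power of two with $\log(1/\varepsilon)=O(\log((m+n)M))$. In almost linear time one can find $x$ such that*

$$
l\le x\le u,\qquad \partial x(A)\le f(A)+\varepsilon|A|\ \text{ for all }A\in\mathcal A,\qquad c\cdot x\ge\mathrm{OPT}-\varepsilon.\tag{14}
$$

*The entries of $x$ are multiples of a power of two $\delta\le\varepsilon$ with $\log(1/\delta)=O(\log((m+n)M))$.*

**Proof.** Let $\rho$ be the factor in Theorem 4.1 for functions bounded by $((m+1)M+n)/\delta$, and put $S=\lceil\rho\ln(2mM^2/\varepsilon)\rceil$. Since $S$ grows only logarithmically with $1/\delta$, we can choose $\delta$ as stated with $Sn\delta\le\varepsilon$.

We construct $x^1,\dots,x^S$ within the bounds and with entries in $\delta\mathbb Z$, such that

$$
h_t(A)=f(A)+tn\delta|A|-\partial x^t(A)\ge0\qquad\text{for all }A\in\mathcal A .
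$$

The function $h_t$ is submodular on each block and vanishes at $\emptyset$. With prefix sums along the chains, it is evaluated by one oracle call and $O(w)$ operations.

Apply Theorem 4.1 to $h_t/\delta$ on each block. Merge parallel arcs, multiply the capacities by $\delta/\rho$, and round them up to multiples of $\delta$. At most $n|A|$ arcs leave $A$, so the resulting cut function $g_t$ satisfies

$$
h_t(A)/\rho\le g_t(A)\le h_t(A)+n\delta|A|\qquad\text{for all }A\in\mathcal A.\tag{15}
$$

Let $x^{t+1}$ maximize $c\cdot x$ subject to

$$
l\le x\le u,\qquad\partial(x-x^t)(A)\le g_t(A)\quad\text{for all }A\in\mathcal A.\tag{16}
$$

This is an ordinary minimum cost flow problem. To see why, add the implications of $\mathcal A$ to the digraph of $g_t$ as arcs of infinite capacity. Apart from $E\cup\{r\}$, the node sets of finite cut capacity are now the unions of one member of each $\mathcal A(B)$, and both sides of (16) are additive over blocks. By the max-flow min-cut theorem, the cut conditions in (16) hold if and only if this digraph carries a feasible flow with the same net outflows as $x-x^t$. All capacities and demands lie in $\delta\mathbb Z$, so we may take $x^{t+1}$ to have entries in $\delta\mathbb Z$.

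The right half of (15) gives $h_{t+1}\ge0$. If $x^*$ is optimal for (1), then $\partial(x^*-x^t)\le h_t$. So the left half of (15) shows that $x^t+(x^*-x^t)/\rho$ satisfies (16). Hence

$$
\mathrm{OPT}-c\cdot x^{t+1}\le(1-1/\rho)(\mathrm{OPT}-c\cdot x^t).
$$

The initial gap is at most $2mM^2$, and therefore $x^S$ satisfies (14). $\square$

We are now ready for the main result.

**Theorem 5.1.** *Assume (A.1)–(A.4). In deterministic time $(m+n)^{1+o(1)}(w\log M)^{O(1)}$ one can decide whether (1) has an optimal solution. If it does, one can compute within this time an integral optimal solution of (2) in which $y$ is supported on one chain per block. A Las Vegas algorithm finds an integral optimal solution of (1) in the same expected time.*

**Proof.** We proceed in four steps.

(a) *The dual solution.* Assume first that the hypotheses of Lemma 5.2 hold. Let $C$ be the least power of two with $C\ge(m+n)^2M$. Compute $x$ as in (14) with $\varepsilon<1/(5w^2C^2)$, and put $h(A)=f(A)+\varepsilon|A|-\partial x(A)$. Every dual feasible solution of value $V$ satisfies

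$$
\sum_Ay_Ah(A)+y^+\!\cdot(u-x)+y^-\!\cdot(x-l)=V-c\cdot x+\varepsilon\sum_A|A|y_A.\tag{17}
$$

All terms on the left are nonnegative. Inserting a small optimal solution shows that

$$
c\cdot x\le\mathrm{OPT}+\varepsilon C.\tag{18}
$$

For that solution, the right side of (17) is at most $\theta=2\varepsilon C$. Its nonzero entries are at least $1$. So it is supported on sets with $h(A)\le\theta$ and on bounds whose slack at $x$ is at most $\theta$.

Let $F^+$ and $F^-$ consist of the arcs with such upper and lower bounds, respectively. Apply Lemma 4.1 to $h/\delta$. By (11), we obtain lattices $\mathcal T$ that contain all sets with $h(A)\le\theta$ and on which $h\le2w^2\theta$. Lemma 5.1 now succeeds and returns an integral dual solution of size at most $C$. By (17) and (18), its value satisfies

$$
V\le c\cdot x+2w^2\theta C\le\mathrm{OPT}+5w^2\varepsilon C^2<\mathrm{OPT}+1 .
$$

Both $V$ and $\mathrm{OPT}$ are integers, so this solution is optimal.

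(b) *The starting point.* Assume only that the bounds are finite. Add an arc $(r,e)$ with range $[0,(m+1)M]$ for every $e\in E$. Taking $x=l$ on the old arcs and saturating the new arcs gives a feasible solution.

Give the old arcs weight $0$ and the new arcs weight $-1$. The optimal value, computed by (a), is zero exactly when (1) is feasible.

In that case restore $c$ and give the new arcs weight $-(nM+1)$. A small optimal dual solution of the original program has $\pi\le nM$. It therefore extends, with the same value and with $y^->0$ on every new arc. So the optimal values agree, and every optimal flow vanishes on the new arcs. By complementary slackness, every optimal dual solution of the enlarged program has $y^+=0$ on these arcs. It thus restricts to an optimal solution of (2).

(c) *Infinite bounds.* Lemma 5.1 with $\mathcal T=\mathcal A$ decides whether (2) is feasible. If it is not, (1) has no optimum. If it is, (1) is either infeasible or has an optimum.

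In the latter case, a minimal optimal face is the solution set of its tight constraints. As in Lemma 2.2, every tight set is a union of differences of a maximal chain of tight sets. So it suffices to keep the tight bounds and one chain per block. These sets form a laminar family, and the resulting matrix is totally unimodular [12]. Hence the face contains a point with $|x_\alpha|\le mM$ for all $\alpha$.

We may therefore replace the infinite bounds by $\pm(mM+1)$. This preserves feasibility and the optimal value. The new bounds are slack at an optimal solution, so their dual variables vanish.

(d) *The primal solution.* By (b) and (c), we may again assume the hypotheses of Lemma 5.2, after enlarging $m$ and $M$ accordingly. We isolate an optimum, as in [9]. Choose the $\xi_\alpha$ independently and uniformly from $\{1,\dots,4mM\}$, and put

$$
c'=(8m^2M^2+1)c+\xi .
$$

The vertices of the feasible region are integral and lie in $[-M,M]^F$. So every vertex that is optimal for $c'$ is optimal for $c$.

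As a function of a single $\xi_\alpha$, the optimal value is convex and piecewise linear, with integer slopes in $[-M,M]$. It has at most $2M$ breakpoints, and away from them all optimal solutions agree in coordinate $\alpha$. Thus $c'$ has a unique optimum $x^*$ with probability at least $1/2$.

In that event, $x^*$ is also optimal for each objective $2Mc'\pm\mathbf 1_\alpha$. Let $C'$ bound the sizes of small dual solutions for these objectives; it is polynomial in $m,n,M$. Compute $x$ satisfying (14) for $c'$. The derivation of (18) uses only the first two conditions in (14), so it applies to each of these objectives. We obtain

$$
|x_\alpha-x^*_\alpha|\le\varepsilon(C'+2M)\qquad\text{for all }\alpha\in F .
$$

For $\varepsilon<1/(2C'+4M)$, rounding $x$ to the nearest integer vector gives $x^*$.

Finally, we check the bounds and the value of the rounded vector. We test its feasibility by (b), with both $l$ and $u$ set equal to it. If a test fails, we repeat. The expected number of trials is at most two. $\square$

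The special cases of Section 2 now give the following consequences. In each of them, all data are integers bounded by $M$, lattices are presented, and functions are given by oracles.

**Corollary 5.1.** *The program of Faigle and Kern on a rooted forest with $n$ elements and $w$ leaves, with additional bounds on the variables, can be solved in expected time $n^{1+o(1)}(w\log M)^{O(1)}$. The same holds for the weighted intersection of two submodular systems on $n$ elements, each on at most $w$ chains.*

**Corollary 5.2.** *For a Monge array on $\{1,\dots,N\}^d$, an integral optimal solution of the transportation problem (3) can be found, or infeasibility detected, in deterministic time $N^{1+o(1)}(d\log M)^{O(1)}$.*

**Corollary 5.3.** *A sum $\sum_kf_k(A\cap X_k)$ of submodular functions, each on a lattice satisfying (A.1) with at most $w$ chains, can be minimized in deterministic time $(\sum_k|X_k|)^{1+o(1)}(w\log M)^{O(1)}$.*

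We have not tried to optimize the exponents. Counting the calls above gives $O\big(nw^{12}\log^{10}((m+n)M)\big)$ evaluations for the deterministic part of Theorem 5.1. So the method improves on the general bound of [19] only while $w$ is at most a small power of $n$. We do not know whether the number of evaluations can be made linear in $w$, or whether the dependence on $\log M$ can be removed. It also remains open to find the integral primal solution within the same time without randomization.
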